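# A SHORT PROOF OF THE MARRON–HÄRDLE APPROXIMATION THEOREMS IN NONPARAMETRIC CURVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Härdle showed that the Integrated and Average Square Errors of a delta sequence estimator are almost surely asymptotic to the Mean Integrated Square Error. Their theorems concern independent, identically distributed data, require moment and bias conditions, and hold uniformly over polynomially many smoothing parameters between $n^{\epsilon}$ and $n^{1-\epsilon}$, up to constants. A short, self-contained proof is given here, using only some of their assumptions. The Integrated Square Error is handled by a single martingale. The Average Square Error is reduced to it by an exact identity involving random splits of the sample. The extension to fractional estimators with uniformly convergent denominators follows as before.

## 1. Introduction

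Suppose that $X,X_1,X_2,\dots$ are independent random vectors in $\mathbb R^d$ with a common density $f$. A curve $g$, such as a density, a regression function or a hazard function, is estimated by a function $\hat g$ computed from $X_1,\dots,X_n$. Fix a weight $\tilde w\ge0$ and put $w=\tilde w f$. Three ways of measuring the error are the Integrated, Average and Mean Integrated Square Errors,

$$
\mathrm{ISE}=\int(\hat g-g)^2w\,dx,\qquad
\mathrm{ASE}=n^{-1}\sum_{j=1}^n[\hat g(X_j)-g(X_j)]^2\tilde w(X_j),\qquad
\mathrm{MISE}=E(\mathrm{ISE}).
$$

Wegman (1972) used ASE as a substitute for MISE, and Steele (1978) showed that ASE and ISE can behave differently. Hall (1982) and Marron (1986) justified the substitution for kernel density estimators. Marron and Härdle (1986) then proved that both ISE/MISE and ASE/MISE tend to one for a broad class of estimators, almost surely and uniformly in the smoothing parameter. Their proof separates out fourteen remainder terms and bounds most of them by cumulant expansions. Vieu (1991) and Kim and Cox (1995) studied dependent data.

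For ISE, other methods are available. Hall (1984) used martingales to obtain a central limit theorem. Lerasle, Magalhães and Reynaud-Bouret (2016, Proposition 4.1) proved concentration for density estimators with bounded kernels, using an exponential inequality for U-statistics that goes back to Giné, Latała and Zinn (2000). ASE is harder, because the same observations are used to build the estimator and to evaluate it. Expanding it produces U-statistics of orders up to three.

The purpose of this paper is to prove the theorems of Marron and Härdle without that expansion. If the estimator is built from one part of the sample and evaluated on the rest, the resulting hold-out error is conditionally a sum of independent terms, whose mean is a multiple of an ISE. The leave-one-out ASE turns out to be an exact linear combination of two averages of hold-out errors, with coefficients $16$ and $-27/2$. So it concentrates because they do. The only probability inequality needed beyond the elementary ones is a weak form of Rosenthal's, whose short proof is included.

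Averaging over random subsets is the standard device of decoupling; see Bourgain and Tzafriri (1987), de la Peña (1992) and the note of Vershynin. Blum, Kalai and Langford (1999) used convexity to pass from hold-out errors to cross-validation. Exact relations between cross-validation criteria with different split sizes appear in Arlot and Lerasle (2016, Lemma 1). The contribution here is to combine two split proportions so that the unwanted term cancels, and to derive the ASE theorem from this.

Section 2 describes the estimators. The theorems are stated in Section 3 and extended to fractional estimators in Section 4. Section 5 gives examples, and Sections 6 and 7 contain the proofs.

## 2. The Class of Estimators

A *delta sequence estimator* has the form

$$
\hat g(x)=n^{-1}\sum_{i=1}^n\delta_\lambda(x,X_i),\tag{2.1}
$$

where $\delta_\lambda$ is measurable and $\lambda>0$ is a smoothing parameter. Kernel, histogram and orthogonal series density estimators are of this type. A *fractional delta sequence estimator* is a ratio

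$$
\hat g(x)=\sum_{i=1}^n\delta_\lambda(x,X_i)\Big/\sum_{i=1}^n\delta'_\lambda(x,X_i).\tag{2.2}
$$

This form covers the usual kernel estimators of regression and hazard functions.

Write $\langle u,v\rangle=\int uvw\,dx$ and $|u|_w^2=\langle u,u\rangle$. For the estimator (2.1), define

$$
\tilde\delta_\lambda(y,z)=\langle\delta_\lambda(\cdot,y),\delta_\lambda(\cdot,z)\rangle,\qquad
B(x)=E\delta_\lambda(x,X)-g(x),\qquad b(\lambda)=|B|_w^2 .
$$

It is understood that $b(\lambda)<\infty$, since otherwise MISE is infinite. Positive constants $c,C,C_k$ never depend on $n$ or $\lambda$.

## 3. Theorems for Delta Sequence Estimators

Let $\hat g$ be given by (2.1), with $\lambda$ in a finite set $\Lambda_n$. Suppose that, for some $\rho>0$ and $0<\epsilon\le 1/2$,

$$
\#\Lambda_n\le Cn^\rho,\qquad cn^\epsilon\le\lambda\le Cn^{1-\epsilon}\quad(\lambda\in\Lambda_n).\tag{3.1}
$$

The conditions for ISE are that, for $k=1,2,\dots$,

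$$
E|\delta_\lambda(\cdot,X)|_w^2\ge c\lambda,\tag{3.2}
$$

$$
E\,\tilde\delta_\lambda(X_1,X_2)^2\le C\lambda,\tag{3.3}
$$

$$
E|\delta_\lambda(\cdot,X)|_w^{2k}\le C_k\lambda^{3k/2}.\tag{3.4}
$$

For ASE it is also required that, for $k=1,2,\dots$,

$$
E\int\delta_\lambda(x,X)^{2k}w(x)\,dx\le C_k\lambda^{2k-1},\tag{3.5}
$$

$$
\int B(x)^{2k}w(x)\,dx\le C_k\,b(\lambda)\,\lambda^{(k-1)(1-\epsilon)},\tag{3.6}
$$

$$
\int\delta_\lambda(x,x)^{2k}w(x)\,dx\le C_k\lambda^{2k}.\tag{3.7}
$$

**Theorem 1.** *If (3.1)–(3.4) hold, then*

$$
\sup_{\lambda\in\Lambda_n}\left|\frac{\mathrm{ISE}(\lambda)}{\mathrm{MISE}(\lambda)}-1\right|\to0\quad a.s.
$$

**Theorem 2.** *If (3.1)–(3.7) hold and $\tilde w$ is bounded, then*

$$
\sup_{\lambda\in\Lambda_n}\left|\frac{\mathrm{ASE}(\lambda)}{\mathrm{MISE}(\lambda)}-1\right|\to0\quad a.s.
$$

**Remark.** These statements contain Theorems 1 and 2 of Marron and Härdle. Conditions (3.1) and (3.2) are among their assumptions for both theorems, and (3.6) and (3.7) are among those for the second. Using one small $\epsilon$ in (3.1) and (3.6) costs nothing, since both conditions weaken as $\epsilon$ decreases.

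In place of (3.3)–(3.5), they assume the whole family of bounds

$$
\Big|E\prod_{i,j=1}^m\delta_\lambda(X_i,X_j)^{\alpha_{ij}}\prod_{i=1}^m\tilde w(X_i)^{\beta_i}\Big|\le C_q\lambda^{q-m/2},\qquad q\ge1,\quad 2\le m\le2q,
$$

together with the same bounds for $\tilde\delta_\lambda$ with all $\beta_i=0$. Here the $\alpha_{ij}$ are nonnegative integers with sum $q$, and each $i$ has some $j\ne i$ with $\alpha_{ij}+\alpha_{ji}>0$. In the bounds for $\delta_\lambda$, each $\beta_i$ is $0$ or $1$, and is $1$ if some $\alpha_{ij}>0$. Three cases of this family suffice, with unlisted exponents equal to zero:

- For (3.3), use $\tilde\delta_\lambda$ with $q=m=2$ and $\alpha_{12}=2$.
- For (3.4), take $q=2k$, $m=k+1$, and $\alpha_{i,k+1}=2$, $\beta_i=1$ for $i\le k$. The resulting bound is a multiple of $\lambda^{(3k-1)/2}$.
- For (3.5), take $q=2k$, $m=2$, $\alpha_{12}=2k$ and $\beta_1=1$.

## 4. Theorems for Fractional Estimators

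An estimator of the form (2.2) need not have moments, so Marron and Härdle compare its errors with those of a linearization. Put $\hat D(x)=n^{-1}\sum_i\delta'_\lambda(x,X_i)$. Suppose that $w$ vanishes outside a set $S$ and that, for some function $D$,

$$
\inf_{x\in S}D(x)>0,\qquad \sup_{\lambda\in\Lambda_n}\sup_{x\in S}|\hat D(x)-D(x)|\to0\quad a.s.\tag{4.1}
$$

Define $\delta^*_\lambda(x,y)=[\delta_\lambda(x,y)-g(x)\delta'_\lambda(x,y)]/D(x)$ for $x\in S$, and set it to zero otherwise. Regard $\hat g^*(x)=n^{-1}\sum_i\delta_\lambda^*(x,X_i)$ as an estimator of the zero function, and call its errors $\mathrm{ISE}^*$, $\mathrm{ASE}^*$ and $\mathrm{MISE}^*$.

**Theorem 3.** *If $\delta^*_\lambda$, with target zero, satisfies the hypotheses of Theorem 1, then $\mathrm{ISE}^*/\mathrm{MISE}^*\to1$ a.s., uniformly over $\Lambda_n$. Under (4.1) the same holds for $\mathrm{ISE}/\mathrm{MISE}^*$.*

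**Theorem 4.** *If $\delta^*_\lambda$, with target zero, satisfies the hypotheses of Theorem 2, then $\mathrm{ASE}^*/\mathrm{MISE}^*\to1$ a.s., uniformly over $\Lambda_n$. Under (4.1) the same holds for $\mathrm{ASE}/\mathrm{MISE}^*$.*

The deduction is that of Marron and Härdle. The first assertions are Theorems 1 and 2 applied to $\hat g^*$. For the second assertions, note that $\hat g-g=(D/\hat D)\hat g^*$ on $S$, where $D/\hat D\to1$ uniformly. Points outside $S$ contribute nothing, because $E[\tilde w(X)1_{\{X\notin S\}}]=\int_{S^c}w\,dx=0$.

## 5. Examples

The conditions (3.3)–(3.5), which replace the family of product bounds, are quick to check. Assume that $f$ and $w$ are bounded, and note that (3.4) and (3.5) follow from

$$
\sup_{x,y}|\delta_\lambda(x,y)|\le C\lambda,\qquad \sup_y|\delta_\lambda(\cdot,y)|_w^2\le C\lambda.\tag{5.1}
$$

**Kernel and histogram estimators.** Let $\delta_\lambda(x,y)=\lambda K(\lambda^{1/d}(x-y))$ with $K$ bounded and integrable, or take a histogram whose cells have volume at least $c/\lambda$. Then $|\delta_\lambda|\le C\lambda$, and the integral of $|\delta_\lambda|$ in either variable is at most $C$. This gives (5.1). It also gives $|\tilde\delta_\lambda|\le C\lambda$ and $E|\tilde\delta_\lambda(X_1,X_2)|\le C$, and hence (3.3).

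**Orthogonal series estimators.** Let $\delta_\lambda(x,y)=w(y)\sum_{\ell\le\lambda}\psi_\ell(x)\psi_\ell(y)$, where the $\psi_\ell$ are uniformly bounded and orthonormal for $\langle\cdot,\cdot\rangle$. Then $\tilde\delta_\lambda(y,z)=w(y)w(z)\sum_{\ell\le\lambda}\psi_\ell(y)\psi_\ell(z)$. This gives (5.1), and orthonormality gives $E\tilde\delta_\lambda(X_1,X_2)^2\le\lambda\sup(wf)^2$.

The remaining conditions are unchanged from Marron and Härdle, who discuss them for these and other estimators.

## 6. Proofs of Theorems 1 and 2

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and put $M=\mathrm{MISE}(\lambda)$ and $\gamma=\epsilon^2/4$. Fix an even integer $p\ge8$, on which constants may now depend. It will be shown, under the respective hypotheses, that for large $n$ and all $\lambda\in\Lambda_n$,

$$
\|\mathrm{ISE}/M-1\|_p\le Cn^{-\gamma},\qquad \|\mathrm{ASE}/M-1\|_p\le Cn^{-\gamma}.\tag{6.1}
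$$

This suffices. By (3.1) and Markov's inequality, the supremum in either theorem then exceeds $n^{-\gamma/2}$ with probability at most $Cn^{\rho-p\gamma/2}$. For large $p$ this is summable, and the Borel–Cantelli Lemma applies.

The following weak form of the inequality of Rosenthal (1970) and Burkholder (1973) is proved in Section 7.

**Lemma 1.** *Let $q\ge4$ be even. Let $d_1,\dots,d_m\in L^q$ be martingale differences for a filtration $(\mathcal F_i)_{i\ge0}$, and put $v_i=E[d_i^2\mid\mathcal F_{i-1}]$. Then*

$$
\Big\|\sum_i d_i\Big\|_q\le C_q\Big(\sum_i\|v_i\|_{q/2}\Big)^{1/2}+C_q\Big(\sum_iEd_i^q\Big)^{1/q}.
$$

*In particular, the left side is at most $2C_q\sqrt m\,\max_i\|d_i\|_q$.*

**Normalization.** By (3.3), $|E\delta_\lambda(\cdot,X)|_w^2=E\tilde\delta_\lambda(X_1,X_2)\le C\lambda^{1/2}$. So (3.2) gives, for large $n$,

$$
M=b(\lambda)+n^{-1}\big(E|\delta_\lambda(\cdot,X)|_w^2-|E\delta_\lambda(\cdot,X)|_w^2\big)\ge b(\lambda)+c\lambda/n.\tag{6.2}
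$$

Define

$$
a(x)=\frac{B(x)}{\sqrt M},\qquad \xi_i(x)=\frac{\delta_\lambda(x,X_i)-E\delta_\lambda(x,X)}{n\sqrt M}.
$$

Then $(\hat g-g)/\sqrt M=a+\sum_{i\le n}\xi_i$ and $|a|_w^2+nE|\xi_1|_w^2=1$. Since $n^2M\ge cn\lambda$, condition (3.4) gives

$$
\big\||\xi_1|_w^2\big\|_p\le C\lambda^{1/2}/n\le Cn^{-1/2}.\tag{6.3}
$$

Next let $\Gamma(x,x')=E[\delta_\lambda(x,X)\delta_\lambda(x',X)]$. By Fubini's Theorem, $\iint\Gamma(x,x')^2w(x)w(x')\,dx\,dx'=E\tilde\delta_\lambda(X_1,X_2)^2$. So for nonrandom $h$, the Schwarz Inequality and (3.3) give

$$
E\langle h,\xi_1\rangle^2\le\frac1{n^2M}\iint h(x)h(x')\Gamma(x,x')w(x)w(x')\,dx\,dx'\le \frac{C|h|_w^2}{n\lambda^{1/2}}.\tag{6.4}
$$

For $I\subseteq\{1,\dots,n\}$ and $0\le t\le1$, put

$$
T=T_{I,t}=ta+\sum_{i\in I}\xi_i .
$$

All the bounds below are uniform in $I$ and $t$.

**Lemma 2.** *Under the hypotheses of Theorem 1, $\big\||T|_w^2\big\|_p\le C$ and $\big\||T|_w^2-E|T|_w^2\big\|_p\le Cn^{-\gamma}$.*

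*Proof.* Relabel so that $I=\{1,\dots,m\}$. Put $T_i=ta+\xi_1+\dots+\xi_i$ and $R=\||T|_w^2\|_p$, which is finite by (6.3). Jensen's inequality gives $\||T_i|_w^2\|_p\le R$ for $i\le m$. Now $|T|_w^2-E|T|_w^2$ is the sum of the martingale differences

$$
d_i=2\langle T_{i-1},\xi_i\rangle+|\xi_i|_w^2-E|\xi_i|_w^2 .
$$

By (6.3), (6.4) and the Schwarz Inequality,

$$
\|v_i\|_{p/2}\le Cn^{-1}(\lambda^{-1/2}R+\lambda/n),\qquad \|d_i\|_p\le C(n^{-1/4}R^{1/2}+n^{-1/2}).
$$

Lemma 1, (3.1) and $p\ge8$ therefore yield

$$
\big\||T|_w^2-E|T|_w^2\big\|_p\le C(n^{-\epsilon/4}+n^{-1/8})(1+R^{1/2})\le Cn^{-\gamma}(1+R^{1/2}).
$$

Since $E|T|_w^2\le1$, it follows that $R\le1+C(1+R^{1/2})$. Hence $R\le C$, and both assertions follow. ∎

Taking $I=\{1,\dots,n\}$ and $t=1$ gives the first half of (6.1), and proves Theorem 1.

For Theorem 2, consider the hold-out error

$$
H_{I,t}=n^{-1}\sum_{j\notin I}\tilde w(X_j)\,T_{I,t}(X_j)^2 .
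$$

**Lemma 3.** *Under the hypotheses of Theorem 2, $\|H_{I,t}-EH_{I,t}\|_p\le Cn^{-\gamma}$.*

*Proof.* Let $E'$ denote expectation given $(X_i)_{i\in I}$. Conditionally, $H=H_{I,t}$ is a sum of independent copies of $Z=n^{-1}\tilde w(X)T(X)^2$, and $nE'Z=|T|_w^2$. Thus $E'H=(1-\#I/n)|T|_w^2$, and Lemma 2 bounds $E'H-EH$. It remains to bound $H-E'H$.

By (3.6) and (6.2), $\int a^{2p}w\,dx\le C(n\lambda^{-\epsilon})^{p-1}$. The last assertion of Lemma 1, applied at each $x$ with $q=2p$, together with (3.5), gives

$$
E\int\Big(\sum_{i\in I}\xi_i\Big)^{2p}w\,dx\le Cn^pE\int\xi_1^{2p}w\,dx\le Cn^p\frac{\lambda^{2p-1}}{(n\lambda)^p}=C\lambda^{p-1}.
$$

Put $r=(nE'Z^p)^{1/p}$. Because $\tilde w$ is bounded,

$$
Er^p\le Cn^{1-p}E\int T^{2p}w\,dx\le C\big[\lambda^{-\epsilon(p-1)}+(\lambda/n)^{p-1}\big]\le Cn^{-2\gamma p}.
$$

If $r>0$, then $Z^2\le rZ+r^{2-p}Z^p$, as is seen by separating the cases $Z\le r$ and $Z>r$. Hence $nE'Z^2\le r|T|_w^2+r^2$, and this is also true when $r=0$. Apply Lemma 1 to the centered terms of $H$, with $\mathcal F_0=\sigma(X_i:i\in I)$. Using the bound on $\||T|_w^2\|_p$ from Lemma 2,

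$$
\|H-E'H\|_p\le C\Big(\|r\|_p\,\big\||T|_w^2\big\|_p+\|r\|_p^2\Big)^{1/2}+C\|r\|_p\le Cn^{-\gamma}.\qquad∎
$$

**Averaging over splits.** Define the normalized leave-one-out error $A$, and a companion sum $Q$, by

$$
A=n^{-1}\sum_j\tilde w(X_j)\Big[a(X_j)+\sum_{i\ne j}\xi_i(X_j)\Big]^2,\qquad
Q=n^{-1}\sum_j\tilde w(X_j)\sum_{i\ne j}\xi_i(X_j)^2 .
$$

Hold the data fixed, and put each index into $I$ independently with probability $t$. Let $\bar H_t$ be the resulting average of $H_{I,t}$ over $I$. The event $j\notin I$ has probability $1-t$. Given this event, $T_{I,t}(X_j)$ has mean $t[a(X_j)+\sum_{i\ne j}\xi_i(X_j)]$ and variance $t(1-t)\sum_{i\ne j}\xi_i(X_j)^2$. Therefore

$$
\bar H_t=t^2(1-t)A+t(1-t)^2Q .
$$

In particular $8\bar H_{1/2}=A+Q$ and $\tfrac{27}{2}\bar H_{1/3}=A+2Q$, so

$$
A=16\,\bar H_{1/2}-\tfrac{27}{2}\,\bar H_{1/3}.\tag{6.5}
$$

Each $\bar H_t$ is a convex combination of the $H_{I,t}$ with nonrandom weights. Lemma 3 and Minkowski's inequality thus give $\|A-EA\|_p\le Cn^{-\gamma}$. Also $EA=|a|_w^2+(n-1)E|\xi_1|_w^2$ lies between $1-1/n$ and $1$. Hence

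$$
\|A-1\|_p\le Cn^{-\gamma}.\tag{6.6}
$$

**Restoring the omitted observation.** The ratio $\mathrm{ASE}/M$ is obtained from $A$ by adding $\xi_j(X_j)$ inside the $j$th bracket. With $\Delta=n^{-1}\sum_j\tilde w(X_j)\xi_j(X_j)^2$, the Schwarz Inequality gives

$$
|\mathrm{ASE}/M-A|\le2\sqrt{A\Delta}+\Delta .
$$

By the inequalities of Minkowski and Jensen, the boundedness of $\tilde w$, (3.5) and (3.7),

$$
\|\Delta\|_p\le\frac{C}{n\lambda}\Big(\int\big[\delta_\lambda(x,x)^{2p}+E\,\delta_\lambda(x,X)^{2p}\big]w(x)\,dx\Big)^{1/p}\le\frac{C\lambda}{n}\le Cn^{-\epsilon}.
$$

Since $\|A\|_p\le C$, it follows that $\|\mathrm{ASE}/M-A\|_p\le Cn^{-\epsilon/2}$. With (6.6), this gives the second half of (6.1), and Theorem 2 is proved. ∎

## 7. Proof of Lemma 1

The argument is a standard one; see Pinelis (2012) for refinements. By the Binomial Theorem, for real $u$ and $d$,

$$
(u+d)^q\le u^q+qu^{q-1}d+2^q(u^{q-2}d^2+d^q).
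$$

Apply this with $u=U_{i-1}=d_1+\dots+d_{i-1}$ and $d=d_i$, take expectations, and sum over $i$. The linear terms have mean zero. Put $s=\|U_m\|_q$, so that $\|U_{i-1}\|_q\le s$ by Jensen's inequality. Hölder's inequality gives

$$
s^q\le2^q\sum_i\big(E[U_{i-1}^{q-2}v_i]+Ed_i^q\big)\le2^qs^{q-2}\sum_i\|v_i\|_{q/2}+2^q\sum_iEd_i^q .
$$

One of the two terms on the right is at least $s^q/2$, which gives the first assertion. The second follows from $\|v_i\|_{q/2}\le\|d_i\|_q^2$ and $m^{1/q}\le m^{1/2}$. ∎

## References

ARLOT, S. and LERASLE, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17; arXiv:1210.5830.

BLUM, A., KALAI, A. and LANGFORD, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proc. 12th Conf. Computational Learning Theory*, 203–208.

BOURGAIN, J. and TZAFRIRI, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 137–224.

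BURKHOLDER, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

DE LA PEÑA, V.H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20, 1877–1892.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38; arXiv:math/0003228.

HALL, P. (1982). Limit theorems for stochastic measures of the accuracy of density estimators. *Stochastic Process. Appl.* 13, 11–25.

HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

KIM, T.Y. and COX, D.D. (1995). Asymptotic behaviors of some measures of accuracy in nonparametric curve estimation with dependent observations. *J. Multivariate Anal.* 53, 67–93.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. *High Dimensional Probability VII*; arXiv:1511.02112.

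MARRON, J.S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* 19, 1–13.

MARRON, J.S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* 20, 91–113. (Assumptions and theorem numbers are quoted from the preprint version.)

PINELIS, I. (2012). Rosenthal-type inequalities for martingales in 2-smooth Banach spaces. arXiv:1212.1912.

ROSENTHAL, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

STEELE, J.M. (1978). Invalidity of average squared error criterion in density estimation. *Canad. J. Statist.* 6, 193–200.

VERSHYNIN, R. A simple decoupling inequality in probability theory. Expository note.

VIEU, P. (1991). Quadratic errors for nonparametric estimates under dependence. *J. Multivariate Anal.* 39, 324–347.

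WEGMAN, E.J. (1972). Nonparametric probability density estimation: II. A comparison of density estimation methods. *J. Statist. Comput. Simul.* 1, 225–245.
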